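\documentclass[aps,pre,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}

\begin{document}

\title{Under SETH, Barber's bipartite modularity asymptotically doubles the exponent of exact modularity maximization at bounded treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The standard modularity and Barber's bipartite modularity [Phys. Rev. E \textbf{76}, 066102 (2007)] are two quality functions for community detection. Both are NP-hard to maximize, the latter by a theorem of Miyauchi and Sukegawa [arXiv:1310.4656]. In this study, we show that they are not equally hard, assuming the Strong Exponential Time Hypothesis (SETH). On unweighted bipartite networks with $m$ edges and fixed treewidth $w$, the best possible running time is $m^{2w\pm O(1)}$ for bipartite modularity and $m^{w\pm O(1)}$ for the standard modularity, where $O(1)$ denotes an absolute constant. When the degrees are bounded by a sufficiently large constant, these times become $m^{w\pm O(1)}$ and $m^{w/2\pm O(1)}$. We also determine the trade-off between the two regimes. The upper bounds are unconditional.
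\end{abstract}

\maketitle

\section{Introduction}

A basic task in the analysis of a network is to divide it into communities, that is, groups of vertices with many edges inside and few edges leaving~\cite{Fo10}. The most common way to do so is to maximize the \textit{modularity} of Newman and Girvan~\cite{NeGi04}. Let $G=(V,E)$ be a simple unweighted network with $m$ edges, maximum degree $\Delta$, and no isolated vertices. The modularity of a division $\mathcal{C}$ of $V$ is
\begin{equation*}
Q(\mathcal{C})=\sum_{C\in\mathcal{C}}\left(\frac{m_C}{m}-\frac{D_C^2}{4m^2}\right),
\end{equation*}
where $m_C$ counts the edges inside $C$, and the \textit{volume} $D_C$ is the total degree of its vertices. Brandes \textit{et al.}~\cite{Br08} proved that maximizing $Q$ is NP-hard.

In a bipartite network, the vertices are red or blue and edges join different colors only. Barber~\cite{Ba07} adapted modularity to this setting by defining the \textit{bipartite modularity}
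\begin{equation*}
Q_b(\mathcal{C})=\sum_{C\in\mathcal{C}}\left(\frac{m_C}{m}-\frac{R_CB_C}{m^2}\right),
\end{equation*}
where $R_C$ and $B_C$ are the volumes of the red and the blue vertices of $C$. Miyauchi and Sukegawa~\cite{MiSu15} proved that maximizing $Q_b$ is NP-hard as well, and asked for complexity results that go beyond NP-hardness. Their theorem puts the two functions in the same class. It leaves open whether one of them is more expensive to maximize than the other.

This question can be made precise on networks of bounded treewidth. Meeks and Skerman~\cite{MeSk20} showed that $Q$ can be maximized in time $m^{O(w)}$ for fixed treewidth $w$. They also showed that the problem is W[1]-hard when parameterized by pathwidth and feedback vertex number together. Garvardt and Komusiewicz~\cite{GaKo24} strengthened the latter result to the vertex deletion distance to a union of stars. These results indicate that the exponent must grow with $w$, but they do not determine it. For $Q_b$, we know of no earlier lower bound of this kind. The networks in Ref.~\cite{MiSu15} contain large bicliques and so have large treewidth.

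In this study, we determine both exponents up to an additive absolute constant, assuming the Strong Exponential Time Hypothesis (SETH). For fixed treewidth $w$, we maximize $Q_b$ in time $(m\Delta)^{w}m^{O(1)}$ and $Q$ in time $(m\Delta)^{w/2}m^{O(1)}$. We then prove matching lower bounds under SETH, already for bipartite networks of pathwidth $w$. The optimal exponents of $m$ are as follows, where $\delta\in[0,1]$ is any fixed rational number.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
Degrees & Standard modularity & Bipartite modularity\\
\hline
unrestricted & $w\pm O(1)$ & $2w\pm O(1)$\\
$\Delta\le 501m^{\delta}$ & $(1+\delta)w/2\pm O(1)$ & $(1+\delta)w\pm O(1)$\\
$\Delta\le 501$ & $w/2\pm O(1)$ & $w\pm O(1)$\\
\hline
\end{tabular}
\end{center}

The factor two arises because a community has two volumes in $Q_b$ and only one in $Q$. It is not evident that a reduction can use both. The reductions in Refs.~\cite{Br08,MiSu15} rely on convexity to force equal volumes, and the product $RB$ is concave in the direction $(1,-1)$. We overcome this with the identity
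\begin{equation}\label{eq:key}
(r-r')^2+(b-b')^2=2(r-b')(b-r')+(r-b)^2+(r'-b')^2 .
\end{equation}
Only one product on the right involves both $(r,b)$ and $(r',b')$. Hence a single community that crosses a separator can test two equalities at once.

Several of our tools come from earlier work. The algorithm refines the dynamic program of Ref.~\cite{MeSk20} with a separator argument in the spirit of McDiarmid and Skerman~\cite{McSk18}, and with fast convolution at join nodes in the spirit of Ref.~\cite{RoBoRo09}. The reduction follows Lokshtanov, Marx, and Saurabh~\cite{LoMaSa18} in carrying groups of variables along a path decomposition. Light elements that choose among heavy communities appear in Refs.~\cite{Br08,MiSu15}, and padding by isolated edges appears in Ref.~\cite{MeSk20}. Our intermediate assignment problem is a relative of the weighted orientation problems studied by Szeider~\cite{Sz11}.

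\section{Upper bounds}

We consider the following decision problems.

\begin{problem}[BIMODULARITY]
For a bipartite network $G$ and a rational number $K$, decide whether some division $\mathcal{C}$ has $Q_b(\mathcal{C})\ge K$.
\end{problem}

\begin{problem}[MODULARITY]
For a network $G$ and a rational number $K$, decide whether some division $\mathcal{C}$ has $Q(\mathcal{C})\ge K$.
\end{problem}

Let $\cut(\mathcal{C})$ be the number of edges between different communities. Maximizing $Q_b$ amounts to minimizing the \textit{cost}
\begin{equation*}
\Phi(\mathcal{C})=m^2\bigl(1-Q_b(\mathcal{C})\bigr)=m\cut(\mathcal{C})+\sum_{C\in\mathcal{C}}R_CB_C .
\end{equation*}
The corresponding cost for $Q$ is $4m\cut(\mathcal{C})+\sum_C D_C^2$. Splitting a community into its connected components increases neither cost. Thus each problem has an optimal division whose communities are connected. On a bipartite network we also have
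\begin{equation}\label{eq:compare}
Q_b(\mathcal{C})-Q(\mathcal{C})=\frac{1}{4m^2}\sum_{C\in\mathcal{C}}(R_C-B_C)^2\ge0 .
\end{equation}

A \textit{tree decomposition} is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Its width is the largest bag size minus one. The \textit{treewidth} is the least possible width, and the \textit{pathwidth} is the least possible width when the tree is a path.

We use two standard facts about a network of treewidth at most $w$. First, for any nonnegative vertex weights, one can delete at most $w+1$ vertices so that every remaining component has at most half of the total weight~\cite[Chap.~7]{Cy15}. Second, for fixed $w$, a \textit{nice} tree decomposition of width at most $w$ with $O(|V|)$ nodes can be found in linear time~\cite{Bo96,Cy15}. Such a decomposition is rooted and has empty bags at the root and the leaves. Each non-leaf node introduces one vertex, forgets one vertex, or joins two children that have the same bag as itself.

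\begin{lem}\label{lem:small}
Let $G$ have treewidth at most $w$. Every community of a division maximizing $Q_b$ satisfies $R_CB_C\le2(w+1)m\Delta$. Every community of a division maximizing $Q$ satisfies $D_C^2\le10(w+1)m\Delta$.
\end{lem}

\begin{proof}
Choose $Z\subseteq C$ with $|Z|\le w+1$ such that every component of $G[C\setminus Z]$ has red volume at most $R_C/2$. Replace $C$ by these components and the singletons of $Z$. At most $(w+1)\Delta$ further edges are cut. The products of the red and blue volumes vanish for the singletons, and sum to at most $R_CB_C/2$ for the components. Optimality therefore gives $R_CB_C/2\le(w+1)m\Delta$.

For $Q$, use the volume in place of the red volume. The singletons now contribute at most $(w+1)\Delta^2\le(w+1)m\Delta$, so $D_C^2/2\le 5(w+1)m\Delta$.
\end{proof}

\begin{thm}\label{thm:upper}
Fix $w$. On networks of treewidth at most $w$, BIMODULARITY can be solved in time $O((m\Delta)^{w+1}m^4)$, and MODULARITY in time $O((m\Delta)^{(w+1)/2}m^4)$.
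\end{thm}

\begin{proof}
We begin with $Q_b$. Put $\Pi=2(w+1)m\Delta$ and process a nice tree decomposition from the leaves upward. A state consists of a partition of the bag into classes, a pair $(R,B)$ for each class, and the cost paid so far. The pair records the volumes of the forgotten vertices in the community of that class. A leaf has one state, of cost zero. The other states are generated as follows.
\begin{itemize}
\item An introduced vertex enters an existing class or starts a new class with pair $(0,0)$.
\item When a vertex is forgotten, we pay $m$ for each of its neighbors in other classes, and add its degree to the appropriate volume of its class. If the class becomes empty, we pay $RB$ and delete the class.
\item At a join, two states with the same partition are combined by adding their pairs and their costs.
\end{itemize}
We discard every state that has a pair with $RB>\Pi$.

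By induction, every state is realized by a division of the vertices seen so far; at a join, the two divisions are glued along the classes. Thus every cost at the root is the cost of a division of $V$. Conversely, take an optimal division with connected communities. The bags meeting any one community form a subtree, so the rules above generate the states of this division. None of them is discarded, by Lem.~\ref{lem:small}. Hence the least cost at the root is $\min\Phi$.

All costs are integers in $[0,2m^2]$. Every retained pair lies in one of the boxes
\begin{equation*}
[0,2^j]\times[0,2\Pi/2^j],\qquad j=0,1,\dots,\lceil\log_2m\rceil,
\end{equation*}
each of which has $O(\Pi)$ integer points. A node therefore has $\Pi^{w+1}m^2$ states, up to a polylogarithmic factor. Introduce and forget nodes take time nearly linear in this number.

At a join, fix the partition and, for each class, a box that is to contain the resulting pair. Both summands must then lie in the same box. Encode the relevant states of each child as a polynomial, with two indeterminates per class and one for the cost. The combined states are the monomials of the product. The product has $O(\Pi^{w+1}m^2)$ possible monomials and can be computed in nearly linear time by fast multiplication. There are $O(\log^{w+1}m)$ choices of boxes and $O(m)$ nodes, which gives the claimed time.

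For $Q$, each class stores a single volume, which is $O(\sqrt{m\Delta})$ by Lem.~\ref{lem:small}. The rest of the argument is the same.
\end{proof}

\section{Lower bounds}

Our reduction starts from the following problem.

\begin{problem}[SAT]
For a Boolean formula $\varphi$ in conjunctive normal form with $\nu$ variables, decide whether $\varphi$ is satisfiable.
\end{problem}

SETH~\cite{ImPa01} asserts that for every $\epsilon>0$ there is a fixed clause size for which SAT cannot be solved in time $O(2^{(1-\epsilon)\nu})$.

We may assume that $\nu\ge1$, that every variable occurs in $\varphi$, and that no clause is empty. Number the occurrences of literals $1,\dots,L$ so that those of each clause are consecutive. The construction has three integer parameters $k\ge1$, $d\in\{1,2\}$, and $a$. With
\begin{equation*}
\ell=\lceil\nu/(dk)\rceil,\qquad N=2^{\ell},
\end{equation*}
we require $1\le a\le N$. The parameter $k$ controls the pathwidth and $a$ controls the degrees. We will use $d=2$ for $Q_b$ and $d=1$ for $Q$. For $z=(r,b)\in\mathbb{Z}^2$, write $q(z)=rb$ and $|z|=|r|+|b|$. Note that $|q(z)|\le|z|^2/4$.

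We build a network $G(\varphi)$ in four steps. They produce in turn a sum of products, an assignment problem, a weighted digraph, and the network itself.

\begin{description}
\item[Step 1] Split the variables of $\varphi$ into at most $k$ groups of size at most $d\ell$. For each occurrence $o$, create a \textit{register} of $d\ell$ new Boolean variables, called \textit{bits}. The register serves as a copy of the group containing the variable of $o$, padded if necessary. Read it in binary as two $\ell$-bit integers $r_o,b_o$ if $d=2$, and as one $\ell$-bit integer $r_o$ if $d=1$. Let $F$ be the sum of the following \textit{terms}, each a product of two affine forms in the bits.
\begin{itemize}
\item For any two successive occurrences $o<o'$ of the same group, take a \textit{bridge term}. It is $2(r_o-b_{o'})\cdot(b_o-r_{o'})$ if $d=2$, and $(r_o-r_{o'})^2$ if $d=1$.
\item If $d=2$, take for each $o$ the \textit{local term} $\kappa_o(r_o-b_o)\cdot(r_o-b_o)$, where $\kappa_o\le2$ is the number of bridge terms involving $o$.
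\item For each clause, with $p$ literals say, take the \textit{clause term}
\begin{equation*}
\Bigl(\sum_{o}\lambda_o-1-y_1-\dots-y_{p-1}\Bigr)^2 .
\end{equation*}
Here $o$ ranges over the clause, $\lambda_o\in\{0,1\}$ is the value of its literal according to register $o$, and $y_1,\dots,y_{p-1}$ are new bits.
\end{itemize}
\end{description}

Denote the bits by $x_j$. Each term $t$ has the form $q(c_{t0}+\sum_jc_{tj}x_j)$ with $c_{t0},c_{tj}\in\mathbb{Z}^2$. We say that $x_j$ \textit{occurs} in $t$ if $c_{tj}\ne0$, and we delete the bits that occur nowhere. There are $O(L^2)$ bits and at most $3L$ terms, and each bit occurs in at most four terms. The sum of all $|c_{t0}|$ and $|c_{tj}|$ is at most
\begin{equation*}
W:=18LN,
\end{equation*}
since a bridge or local term contributes at most $6N$ and a clause term at most $6p$. If $d=1$, every coefficient vector has equal coordinates.

\begin{lem}\label{lem:F}
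We have $F\ge0$, and $\min F=0$ if and only if $\varphi$ is satisfiable.
\end{lem}

\begin{proof}
By Eq.~\eqref{eq:key}, the bridge and local terms add up to the sum of $(r_o-r_{o'})^2+(b_o-b_{o'})^2$ over all successive pairs; the second square is absent if $d=1$. This sum vanishes exactly when all registers of each group agree. A clause term can be made zero by the choice of its bits $y_i$ exactly when one of its literals is true.
\end{proof}

Next we consider a simple graph $H$ whose vertices are called \textit{bins} and whose edges are called \textit{items}. Each bin $v$ has an offset $z_v\in\mathbb{Z}^2$, and each item $e$ has a weight $z_e\in\mathbb{Z}^2$. An \textit{assignment} gives every item to one of its two bins. The \textit{load} of a bin is its offset plus the weights of the items it receives. The \textit{value} of an assignment is the sum of $q$ over all loads.

\begin{description}
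\item[Step 2] Put $u=1000(W+a)$ and $U=(u,u)$. Let $s_j$ be the number of terms in which $x_j$ occurs, let $n_t$ be the number of bits occurring in $t$, and let $c_j=\sum_tc_{tj}$. The graph $H$ has a bin $t$ for each term and two bins $j^+,j^-$ for each bit, with offsets
\begin{equation*}
z_t=2c_{t0}-n_tU,\qquad z_{j^+}=-s_jU-c_j,\qquad z_{j^-}=-s_jU .
\end{equation*}
For each bit, add an item $\{j^+,j^-\}$ of weight $s_jU$. Whenever $x_j$ occurs in $t$, add an item $\{t,j^+\}$ of weight $U+2c_{tj}$ and an item $\{t,j^-\}$ of weight $U$.
\end{description}

We call $j^{\pm}$ the \textit{owner} of $\{t,j^\pm\}$, and $j^+$ the owner of $\{j^+,j^-\}$. Every bin owns at most five items.

\begin{lem}\label{lem:H}
The least value of an assignment is $4\min F+K_0$, where $K_0=\sum_jq(c_j)$.
\end{lem}

\begin{proof}
Write the load of $v$ as $\mu_vU+\eta_v$, where the integer $\mu_v$ collects the multiples of $U$ displayed in Step~2 and $\eta_v$ collects the rest. Then $\sum_v|\eta_v|\le3W$, so $\sum_v|q(\eta_v)|\le3W^2$. If all $\mu_v$ vanish, the value is at most $3W^2$. If $\mu_v\ne0$, both coordinates of the load of $v$ have the same sign and absolute value at least $u-3W\ge7W$. The value is then at least $49W^2-3W^2$.

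Suppose that all $\mu_v$ vanish. If $j^+$ receives $\{j^+,j^-\}$, then it receives nothing else, and $j^-$ receives all the items $\{t,j^-\}$. We set $x_j=1$ in this case. Otherwise the roles of $j^+$ and $j^-$ are reversed, and we set $x_j=0$. In both cases, a term $t$ in which $x_j$ occurs receives exactly one item from this bit, of weight $U+2c_{tj}x_j$. Conversely, every choice of $x$ defines in this way an assignment in which all $\mu_v$ vanish. Its loads are $2(c_{t0}+\sum_jc_{tj}x_j)$ at $t$, $\pm c_j$ at $j^+$, and $0$ at $j^-$. Its value is thus $4F(x)+K_0$.
\end{proof}

We now replace the bins and items by long paths with small weights. Put
\begin{equation*}
S=\sum_v|z_v|+\sum_e|z_e|+a\bigl(|V(H)|+|E(H)|\bigr).
\end{equation*}
Let $\Lambda$ be the least multiple of $24a$ with $\Lambda\ge1000S$, and let
\begin{equation*}
m=\Lambda^2/(24a).
\end{equation*}
This integer will be the number of edges of $G(\varphi)$.

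The next step builds a digraph, the \textit{skeleton}. Its arcs have positive integer \textit{strengths}, and each node $i$ has a red weight $R_i$ and a blue weight $B_i$. We write $\inn(i)$ and $\out(i)$ for the total strengths entering and leaving $i$. A \textit{chain of blue weight $B$} is a sequence of $\lfloor B/(250a)\rfloor$ nodes whose blue weights are integers in $[250a,500a]$ with sum $B$. Consecutive nodes are joined by a \textit{link}, which consists of two opposite arcs of strength $23a$ each.

\begin{description}
\item[Step 3] Give each bin $v$ the target weight $(\Lambda,\Lambda)+z_v$, and each item $e$ the target weight $z_e$. For each target $(R,B)$, create a chain of blue weight $B$. Then add two kinds of \textit{attachments}.
\begin{itemize}
\item Join the first node of every item chain to a node of each of its two bin chains. Each such attachment consists of two opposite arcs of strength $a$, so its total strength is $2a$. On a bin chain, different items use different nodes, in an order to be fixed in Lem.~\ref{lem:size}.
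\item For each bin or item chain, write $|R-B|$ as a sum of $\lceil|R-B|/a\rceil$ integers in $[1,a]$. For each summand $s$, create a \textit{dummy chain} of blue weight $\Lambda$, and join its first node to the given chain by a single arc of strength $s$. The arc points toward the given chain if $R>B$, and away from it otherwise. Different summands use different nodes of the given chain.
\end{itemize}
Finally, set $R_i=B_i+\inn(i)-\out(i)$ for every node $i$.
\end{description}

The chains are long enough for these attachments. An item chain has $|R-B|\le2W$ and at least $\lfloor(u-2W)/(250a)\rfloor\ge2W/a+1$ nodes. A bin chain has $|R-B|\le S$, at most $S/a$ items, and at least $\lfloor(\Lambda-S)/(250a)\rfloor\ge S/a+1$ nodes. By the choice of the single arcs, every bin or item chain has exactly its target weight. Since $\out(i)\le46a+2a+a$, and each node meets at most one single arc, we have
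\begin{equation}\label{eq:node}
B_i\ge5\out(i),\qquad 0<R_i\le501a .
\end{equation}
If $d=1$, there are no dummy chains, and $R_i=B_i$ for all $i$.

Call the bin chains and the dummy chains \textit{heavy}, and let $\tau$ be their number. There are at most $S/a$ of each kind. Writing the weight of a heavy chain $X$ as $(\Lambda,\Lambda)+z_X$, we have
\begin{equation}\label{eq:error}
\sum_X|z_X|+\sum_e|z_e|\le2S .
\end{equation}
The total blue weight $M=\sum_iB_i$ satisfies
\begin{equation}\label{eq:M}
M\le\tau\Lambda+S\le3S\Lambda/a\le m/8 .
\end{equation}

For a partition $\mathcal{P}$ of the nodes, let $\cut(\mathcal{P})$ be the total strength of the arcs between different parts. Define
\begin{equation*}
\Psi(\mathcal{P})=m\cut(\mathcal{P})+\sum_{P\in\mathcal{P}}R_PB_P ,
\end{equation*}
where $(R_P,B_P)$ is the total weight of $P$. Every assignment defines a \textit{canonical} partition. In it, each dummy chain is a part, and each bin chain forms a part together with the chains of the items it receives.

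\begin{lem}\label{lem:skeleton}
Every partition minimizing $\Psi$ is canonical. Moreover, $\Psi$ of a canonical partition equals the value of its assignment plus a constant $K_1$ that does not depend on the assignment.
\end{lem}

\begin{proof}
Say that an attachment is \textit{retained} if its ends lie in the same part. A canonical partition cuts no link, and retains attachments of total strength $2a|E(H)|$. Thus all canonical partitions have the same cut, say $A$. Write the weight of the part containing the heavy chain $X$ as $(\Lambda+r_X,\Lambda+b_X)$. Then
\begin{equation*}
\Psi=mA+\tau\Lambda^2+\Lambda\sum_X(r_X+b_X)+\sum_Xr_Xb_X .
\end{equation*}
The first sum does not depend on the assignment, and neither do the contributions of the dummy chains to the second. For a bin chain, $(r_X,b_X)$ is the load of the bin. This proves the second claim. By Eq.~\eqref{eq:error}, it also shows that canonical partitions satisfy
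\begin{equation}\label{eq:canonical}
\Psi\le mA+\tau\Lambda^2+3S\Lambda .
\end{equation}

Now consider an arbitrary partition, and let $\beta$ be the number of links it cuts. These links divide the chains into \textit{pieces}. A chain is \textit{intact} if it has one piece, and \textit{broken} otherwise. There are at most $\beta$ broken chains, and they have at most $2\beta$ pieces in total. An intact heavy chain is \textit{crowded} if its part contains another intact heavy chain, and \textit{good} otherwise. Let $\gamma$ be the number of crowded chains. Every part contains at most one good chain.

We first bound the products. An intact heavy chain $X$ has $R_XB_X\ge\Lambda^2-2\Lambda|z_X|$. If $X$ is crowded by $X'$, the expansion of $R_PB_P$ for their part also contains $R_XB_{X'}\ge(\Lambda-2S)^2\ge\Lambda^2/2$. All node weights are positive, so
\begin{equation}\label{eq:products}
\sum_PR_PB_P\ge\Bigl(\tau-\beta+\frac{\gamma}{2}\Bigr)\Lambda^2-4S\Lambda .
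\end{equation}

We next bound the retained strength. The attachment between an item and its owner is called \textit{private} to the owner's chain. The single arc at a dummy chain is called private to that dummy chain. The remaining attachments, one per item, are \textit{public}. The attachments private to any one heavy chain have total strength at most $10a$. Hence those private to heavy chains that are not good have total strength at most $10a(\beta+\gamma)$. We set these aside and count the other retained attachments in three cases.

(i) Suppose that an arc between a bin chain and a good dummy chain is retained. The bin chain is then broken, since otherwise the dummy chain would be crowded. The piece that meets the arc determines the dummy chain, which is the only good chain in its part. There are thus at most $2\beta$ such arcs, of total strength at most $2a\beta$.

(ii) Consider an item chain with $\beta_e\ge1$ cut links. It has at most one attachment to any heavy chain, so each of its pieces retains at most one attachment private to a good chain. Including its public attachment, it retains strength at most $2a(\beta_e+1)+2a\le2a+4a\beta_e$.

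(iii) An intact item chain retains strength at most $2a$, unless it retains both its public attachment, to a bin chain $Y$, and one attachment private to a good chain $X$. In this exceptional case it retains at most $4a$, and $Y$ is broken because $X$ is good. The piece of $Y$ that meets the public attachment determines $X$. The pair $(X,Y)$ determines the item, because $H$ is simple and a dummy chain has only one attachment. Hence at most $2\beta$ items are exceptional.

Altogether, the retained strength exceeds $2a|E(H)|$ by at most
\begin{equation*}
10a(\beta+\gamma)+2a\beta+4a\beta+4a\beta=20a\beta+10a\gamma .
\end{equation*}
Each link has strength $46a$, so the cut is at least $A+26a\beta-10a\gamma$. Combining this with Eq.~\eqref{eq:products} and $\Lambda^2=24ma$, we obtain
\begin{equation*}
\Psi\ge mA+\tau\Lambda^2+2ma(\beta+\gamma)-4S\Lambda .
\end{equation*}

Suppose finally that $\beta=\gamma=0$ but the partition is not canonical. All chains are intact and the heavy chains lie in different parts. Thus each item retains at most one attachment, and no other attachment is retained. Some item lies with neither of its bins and retains strength at most $a$. The cut is therefore at least $A+a$.

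Consequently, every partition that is not canonical has $\Psi\ge mA+\tau\Lambda^2+ma-4S\Lambda$. This exceeds the bound in Eq.~\eqref{eq:canonical}, because $ma=\Lambda^2/24>7S\Lambda$.
\end{proof}

It remains to turn the skeleton into an unweighted bipartite network.

\begin{description}
\item[Step 4] For each node $i$, create a red vertex $h_i$ with $B_i-5\out(i)$ blue leaves. For each arc $(i,i')$ of strength $s$, create a \textit{connector} consisting of a red vertex $g$ and $2s$ blue vertices. Join all these blue vertices to $g$ and to $h_i$, and join $s$ of them also to $h_{i'}$. This \textit{main part} has $M$ edges. Add $m-M$ isolated edges to obtain $G(\varphi)$.
\end{description}

This is possible by Eqs.~\eqref{eq:node} and \eqref{eq:M}. The \textit{cluster} of $i$ consists of $h_i$, its leaves, and the connectors of the arcs leaving $i$. Its blue volume is $B_i$, and its red volume is
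\begin{equation*}
\bigl(B_i-5\out(i)\bigr)+4\out(i)+\inn(i)=R_i .
\end{equation*}
An arc of strength $s$ gives exactly $s$ edges between the two clusters.

\begin{lem}\label{lem:network}
For $G(\varphi)$ we have $\min\Phi=\min\Psi+m-M$. If $d=1$, then also $\max Q=\max Q_b$.
\end{lem}

\begin{proof}
Take a division minimizing $\Phi$ whose communities are connected. Each isolated edge is a community, since it costs $1$ when kept and $m$ when cut. All other communities lie in the main part.

Suppose that we move a nonempty set $Z$ of vertices of the main part into one of its communities $C$, where $Z\cap C=\emptyset$. The other communities only shrink, so the sum of products grows by at most
\begin{equation*}
R_Z(B_C+B_Z)+R_CB_Z\le MD_Z\le mD_Z/8 .
\end{equation*}
By optimality, no such move decreases the cut by $D_Z/7$ or more.

Consider the connector of an arc of strength $s$ leaving $i$. Its volume is $7s$. If $g$ and $h_i$ are in different communities, each of its $2s$ blue vertices meets a cut edge. After the whole connector is moved to the community of $h_i$, at most $s$ of the edges meeting it are cut. This is a move of the excluded kind, so $g$ lies with $h_i$. If a blue vertex of the connector or a leaf of $h_i$ lay elsewhere, moving it to $h_i$ would decrease the cut by at least one. This is excluded too, since its degree is at most three.

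Thus no cluster is divided. The divisions that divide no cluster, and have each isolated edge as a community, correspond to the partitions of the skeleton. They satisfy $\Phi=\Psi+m-M$, which proves the first claim. If $d=1$, all their communities have $R_C=B_C$, and the second claim follows from Eq.~\eqref{eq:compare}.
\end{proof}

\begin{lem}\label{lem:size}
For a suitable order of the attachments in Step~3, the network $G(\varphi)$ has pathwidth at most $k+9$. It satisfies $\Delta\le501a$ and $N^2\le ma=O(L^6N^2)$, with an absolute implied constant. The network and a path decomposition of width at most $k+9$ can be constructed in time $m(L+k)^{O(1)}$.
\end{lem}

\begin{proof}
For $o=1,\dots,L$, let $T_o$ consist of the clause term of $o$, its local term if there is one, and the bridge terms of the pairs $o_1<o_2$ with $o_1\le o\le o_2$. The group of $o$ contributes at most two bridge terms and every other group at most one. Hence $|T_o|\le k+3$. Each term lies in consecutive sets $T_o$, and the terms in which a given bit $x_j$ occurs lie in a common $T_o$. For each bit, insert the bag $T_o\cup\{j^+,j^-\}$ after that set. This gives a path decomposition of $H$ with bags of size at most $k+5$.

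By repeating bags, give every item a bag of its own that contains both of its bins. Attach the items along each bin chain in the order of these bags. We now sweep the skeleton, keeping one pointer on the chain of each bin in the current bag. The pointer starts at the first node when the bin enters. It advances to the attachment of an item when the bag of that item is reached, and to the last node before the bin leaves. At the bag of an item, one further pointer traverses the item chain. When a pointer first reaches a node that carries a dummy chain, we pause and traverse that chain.

Advancing a pointer needs one temporary node, and traversing a dummy chain needs two. The successive sets of pointers and temporary nodes therefore form a path decomposition of the skeleton with bags of size at most $k+8$.

Replace each node $i$ by $h_i$. For each arc, repeat a bag containing its ends, adding the vertex $g$ of its connector and one blue vertex at a time. Treat the leaves in the same way, and append one bag for each isolated edge. The resulting bags have size at most $k+10$.

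Blue vertices have degree at most three, and a red vertex in the cluster of $i$ has degree at most $R_i\le501a$. Since $H$ has $O(L^2)$ bins and items and $a\le N$, we have $N\le S=O(L^2u)=O(L^3N)$. The bounds on $ma=\Lambda^2/24$ follow from $1000S\le\Lambda\le1024S$. Every step is explicit and uses integers with $O(L)$ binary digits, which gives the construction time.
\end{proof}

We can now fix the threshold and derive the lower bounds.

\begin{thm}\label{thm:lower}
Assume SETH. Fix an integer $w\ge12$, a rational $\delta\in[0,1]$, and $\epsilon>0$. Consider bipartite networks with $\Delta\le501m^{\delta}$, given together with a path decomposition of width at most $w$. On these networks,
\begin{itemize}
\item BIMODULARITY cannot be solved in time $O(m^{(1+\delta)(w-9)-\epsilon})$, and
\item MODULARITY cannot be solved in time $O(m^{(1+\delta)(w-9)/2-\epsilon})$.
\end{itemize}
\end{thm}

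\begin{proof}
Lemmas~\ref{lem:H}, \ref{lem:skeleton}, and \ref{lem:network} give
\begin{equation*}
\min\Phi=4\min F+K_0+K_1+m-M .
\end{equation*}
The constant $K_1$ can be computed from any one canonical partition. Put
\begin{equation*}
K(\varphi)=1-\frac{K_0+K_1+m-M}{m^2}.
\end{equation*}
By Lem.~\ref{lem:F}, $\varphi$ is satisfiable if and only if $\max Q_b\ge K(\varphi)$. For $d=1$, this is also equivalent to $\max Q\ge K(\varphi)$.

Take $d=2$ for BIMODULARITY and $d=1$ for MODULARITY, and set
\begin{equation*}
k=w-9,\qquad a=2^{\lfloor2\delta\ell/(1+\delta)\rfloor},\qquad\theta=(1+\delta)dk/2 .
\end{equation*}
Then $\theta>1$ and $\frac12N^{2\delta/(1+\delta)}\le a\le N^{2\delta/(1+\delta)}\le N$. By Lem.~\ref{lem:size}, we have $m\ge N^2/a\ge N^{2/(1+\delta)}$. Hence $\Delta\le501a\le501m^\delta$, and $G(\varphi)$ belongs to the stated class. Since $N\le2\cdot2^{\nu/(dk)}$, the same lemma gives
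\begin{equation*}
m=O\bigl(L^6N^{2/(1+\delta)}\bigr)=O\bigl(L^6\,2^{\nu/\theta}\bigr).
\end{equation*}

Suppose that the problem can be solved in time $O(m^{\theta-\epsilon})$. By decreasing $\epsilon$, we may assume $\theta-\epsilon\ge1$. Constructing $(G(\varphi),K(\varphi))$ and running the algorithm then solves SAT in time $2^{(1-\epsilon/\theta)\nu}L^{O(1)}$. For each fixed clause size, $L$ is polynomial in $\nu$ once repeated clauses are removed. As $\epsilon/\theta$ does not depend on the clause size, this contradicts SETH.
\end{proof}

Theorems~\ref{thm:upper} and \ref{thm:lower} establish the table in the Introduction; note that $\delta=1$ places no restriction on the degrees. The lower bound for BIMODULARITY exceeds the upper bound for MODULARITY by $(1+\delta)(w-19)/2-4$ in the exponent. Thus, under SETH, BIMODULARITY has a strictly larger exponent for every $w\ge28$.

The construction also has a consequence that does not need SETH.

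\begin{cor}
BIMODULARITY and MODULARITY are W[1]-hard when parameterized by pathwidth, even on bipartite networks of maximum degree at most $501$.
\end{cor}

\begin{proof}
Deciding whether a graph on $n$ vertices has a clique of size $k$ is W[1]-hard with parameter $k$~\cite{Cy15}, and we may assume $2\le k\le n$. Name the vertices by binary strings of length $\lceil\log_2n\rceil$, and take $k$ blocks of that many variables. For every two blocks, and every two strings that do not name adjacent vertices, add a clause forbidding this pair of values. The resulting formula has polynomial size and is satisfiable exactly when the clique exists. Apply the construction with this $k$ and $d=a=1$. Then $N\le2n$, so the reduction takes polynomial time. The network has pathwidth at most $k+9$ and satisfies $\max Q=\max Q_b$.
\end{proof}

\section{Concluding remarks}

Assuming SETH, we have determined up to an additive absolute constant the exponent of exact maximization at fixed treewidth, for both the standard and the bipartite modularity. To leading order, passing to Barber's null model doubles the exponent, and bounding the degrees by a large constant halves it. The lower bound for $Q_b$ also applies to the directed modularity of Leicht and Newman~\cite{LeNe08}, which equals $Q_b$ when all edges are directed from red to blue.

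We have not tried to optimize the constants $9$ and $501$. In particular, our results do not determine the exponents for trees or for other small values of $w$. They also leave open whether the exponents for bounded degree are already attained at maximum degree three.

\end{document}
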